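\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{\varphi}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ed}{\mathcal{E}_{\rm det}}
\newcommand{\Er}{\mathcal{E}_{\rm rand}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Optimal methods and exact lower bounds for smooth optimization with a relaxation oracle of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact minimization over a line or a plane is known not to improve the worst-case rate of accelerated gradient methods. We ask how large the dimension of such a relaxation has to be before it does. The oracle considered here minimizes a function on $\R^n$ over any affine subspace of dimension at most $d$. For smooth convex objectives, the best error that a deterministic method can guarantee after $N$ calls is exactly that of the optimized gradient method, even when $d=n-2N+1$. We also find the deterministic complexity, up to an absolute constant, for all $1\le d<n$ and all accuracies. For randomized methods the optimal error is multiplied by $1-d/n$. This factor is attained with a single random subspace, and it is exact up to $1+o(1)$ as $(n-d)/N^4\to\infty$. In the same regime and for $N\ge n/(n-d)$, the same factor governs, up to a constant, the search for stationary points of non-convex functions.

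\medskip
\noindent\textbf{Keywords:} subspace minimization, line search, oracle complexity, randomized methods, convex optimization, non-convex optimization

\noindent\textbf{AMS classification:} 90C25, 90C60, 68Q25
\end{abstract}

\section{Introduction}
The earliest optimal methods for smooth convex optimization minimized the objective over an auxiliary subspace of small dimension at every iteration \cite{NY}. The method of \cite{N83} removed this step, and later work brought it back because it is often cheap and makes a method adaptive \cite{NZ,NGGD}. Nesterov, Gasnikov, Guminov and Dvurechensky \cite{NGGD} call it the small-dimensional relaxation oracle. Their method AGMsDR uses two line searches per iteration and has the optimal rate for both convex and non-convex objectives. They also recall that this oracle does not improve the worst-case guarantee for smooth convex problems.

The last statement must depend on the word ``small'', since a relaxation of dimension $n$ solves a problem in $\R^n$ at once. The arguments known to us either assume that the subspaces are spanned by earlier gradients, or hide the hard function in directions orthogonal to all queried subspaces. For $N$ subspaces of dimension $d$ the second argument needs $Nd<n$. It says nothing about two calls with $d=n/2$. How does the best guarantee depend on $d$?

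In this paper, we answer this question. Put $m=n-d$. Let the objective be convex and $L$-smooth, with a minimizer within distance $R$ of the starting point. Denote by $\Ed(N)$ and $\Er(N)$ the minimax errors of deterministic and randomized methods after $N$ calls. With gradients alone, the deterministic minimax error in high dimension is $LR^2/(2t_N^2)$, for an explicit number $t_N$ with $2t_N^2\sim N^2$ \cite{KF,Drori}. We prove that
\begin{align*}
\Ed(N)&=\frac{LR^2}{2t_N^2} &&\text{if } m\ge 2N-1,\\
\Er(N)&=(1-o(1))\Bigl(1-\frac dn\Bigr)\frac{LR^2}{2t_N^2} &&\text{as } m/N^4\to\infty,\ \text{uniformly in } n.
\end{align*}
Thus a deterministic method gains nothing, not even in the constant, from minimizing over all but $2N-1$ dimensions. A randomized method can replace $L$ by $(1-d/n)L$, and can do no more. It suffices to draw one subspace at the start: redrawing it, or adapting it to the answers, does not help. The gap between the two kinds of methods is unbounded. For $m=2N$ and $n=4N^3$, one random call has a guarantee at least as good as that of any $N$ deterministic calls.

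Next, we remove the restriction on $m$ in the deterministic case. For all $1\le d<n$ and $\eps\le LR^2$, the number of calls needed for accuracy $\eps$ is
\[
\Theta\Biggl(m\ln\Bigl(1+\frac1m\sqrt{\frac{LR^2}{\eps}}\Bigr)\Biggr).
\]
At high accuracy this is attained by a version of AGMsDR with a center of gravity step.

Finally, for non-convex objectives with initial gap $\Delta$, random relaxation reduces the squared norm of the gradient to $O\bigl((1-d/n)L\Delta/N+L\Delta/N^2\bigr)$. The first term cannot be improved when $m$ is large.

\textbf{Related work.}
The closest results are those of Drori \cite{Drori}, who showed that the optimized gradient method of Kim and Fessler \cite{KF} is exactly optimal among deterministic first-order methods, and of Drori and Taylor \cite{DT20}, who obtained the same worst case for minimization over the span of all past gradients. Recent lower bounds for subspace methods with prescribed memory are given in \cite{KDG}. Methods that use projections of the gradient onto random subspaces are studied in \cite{Kozak,Omiya}; that oracle is weaker than the gradient oracle. Exact minimization over random subspaces is analyzed in \cite{GR} for quadratics and in \cite{LP} for regularized linear models. Eliminating a block of variables, as our Algorithm~\ref{A:ogm} does, is a classical device \cite{GP}, and it was combined with acceleration in \cite{DO}. Our main contribution is the lower bounds. They build on the smoothed maximum of affine functions \cite{NY,GN}, on the exact worst-case functions of \cite{Drori,DT22}, and on the use of random directions to hide a chain \cite{WS,CDHS}. The new difficulty is that the oracle is not local: one answer depends on the objective along a subspace that may fill almost all dimensions.

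The paper is organized as follows. Section~\ref{S:methods} defines the model and gives the methods for convex problems. Sections~\ref{S:det} and~\ref{S:rand} contain the lower bounds for deterministic and for randomized methods. Section~\ref{S:nonconvex} treats non-convex problems.

\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $s_+=\max\{s,0\}$. We write $P_W$ for the orthogonal projector onto a linear subspace $W$. For an affine subspace $S$, we write $S^\perp$ for the orthogonal complement of its direction space. A function is $L$-smooth if its gradient is $L$-Lipschitz. We use a standard criterion. Suppose that $f+\frac L2\|\cdot\|^2$ is convex and that for every $x$ there is $g$ with
\begin{equation}\label{eq:upper}
f(y)\le f(x)+\la g,y-x\ra+\tfrac L2\|y-x\|^2\quad\text{for all }y.
\end{equation}
Then $f$ is $L$-smooth and $g=\nabla f(x)$.

\section{Methods for smooth convex optimization}\label{S:methods}
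We study the problem
\[
f(x)\to\min_{x\in\R^n},
\]
where $f$ is $L$-smooth and has bounded sublevel sets. Its optimal value is $f_*$. Fix $0\le d<n$ and put
\[
m=n-d,\qquad \theta=m/n.
\]
A call of the \emph{relaxation oracle} takes an affine subspace $S$ with $\dim S\le d$. It returns a minimizer $x$ of $f$ on $S$, together with $f(x)$ and $\nabla f(x)$. A call with $\dim S=0$ is an ordinary first-order query. A method chooses each subspace as a measurable function of the earlier answers and, if it is randomized, of a random seed.

If $x^1,\dots,x^N$ are the returned points, the error of the method is $\min_k f(x^k)-f_*$. Any other output point can be included at the cost of one call. We define $\Ed(N)$ as the infimum, over deterministic methods, of the worst error over all convex $f$ with a minimizer $x_*$ satisfying $\|x_*\|\le R$, and over all ways in which the oracle may break ties. We define $\Er(N)$ in the same way, using randomized methods and the expected error. By rescaling, both quantities are proportional to $LR^2$.

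For a given $N$, let $t_0=0$ and
\begin{equation}\label{eq:t}
t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2\quad(1\le k<N),\qquad t_N=\frac{1+\sqrt{1+8t_{N-1}^2}}2 .
\end{equation}
Induction gives $(k+1)/2\le t_k\le k$ for $1\le k<N$, and hence $N^2\le 2t_N^2\le4N^2$.

\begin{algorithm}[ht]
\caption{Optimized gradient method with random relaxation}\label{A:ogm}
\begin{algorithmic}[1]
\STATE Let $V$ be spanned by a uniformly random set of $d$ coordinate vectors. Set $y^1=w^0=0$.
\FOR{$k=1,\dots,N$}
\STATE Call the oracle on $y^k+V$ and obtain $x^k$. Set $w^k=y^k-\frac1L\nabla f(x^k)$.
\STATE If $k<N$, set $y^{k+1}=w^k+\frac{t_k-1}{t_{k+1}}(w^k-w^{k-1})+\frac{t_k}{t_{k+1}}(w^k-y^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $V=\{0\}$, Algorithm~\ref{A:ogm} makes $N-1$ steps of the optimized gradient method. Kim and Fessler \cite{KF} proved that in this case $f(y^N)-f_*\le L\|x_*\|^2/(2t_N^2)$ for every convex $L$-smooth $f$. The general case reduces to this one.

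\begin{lemma}\label{L:reduced}
Let $f$ be convex, let $V$ be a linear subspace, and let $W=V^\perp$. The function $\vp(y)=\min_{x\in y+V}f(x)$ is convex and $L$-smooth on $W$, and it attains its minimum $f_*$ at $P_Wx_*$. If $x$ minimizes $f$ on $y+V$, then $\nabla\vp(y)=\nabla f(x)$.
\end{lemma}
\begin{proof}
Partial minimization preserves convexity, and $x_*\in P_Wx_*+V$. Optimality of $x$ gives $\nabla f(x)\in W$. For $y'\in W$,
\[
\vp(y')\le f(x+y'-y)\le\vp(y)+\la\nabla f(x),y'-y\ra+\tfrac L2\|y'-y\|^2,
\]
so criterion \eqref{eq:upper} applies.
\end{proof}

\begin{theorem}\label{T:upper}
For all $n$, $d$ and $N$,
\[
\Ed(N)\le\frac{LR^2}{2t_N^2},\qquad \Er(N)\le\theta\,\frac{LR^2}{2t_N^2}.
\]
\end{theorem}
\begin{proof}
The first bound is the case $V=\{0\}$. By Lemma~\ref{L:reduced}, Algorithm~\ref{A:ogm} is the optimized gradient method applied to $\vp$. Hence $f(x^N)-f_*\le L\|P_Wx_*\|^2/(2t_N^2)$, and $\E\|P_Wx_*\|^2=\theta\|x_*\|^2$.
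\end{proof}

\begin{remark}
If $f$ is $\mu$-strongly convex, then $\|x-x_*\|^2\le2(f(x)-f_*)/\mu$. Restarting from the last returned point with a new subspace every $\lceil2\sqrt{\theta L/\mu}\,\rceil$ calls therefore at least halves the expected error each time.
\end{remark}

\subsection{High accuracy}
Let $d\ge1$ and $K=\sqrt{LR^2/\eps}$. When $K$ is much larger than $m$, a cutting plane method is faster. The center of gravity method applied to $\vp$ needs $O(m\ln K)$ calls. To replace $K$ by $K/m$, we keep the coupling search and the descent step of AGMsDR \cite{NGGD}, and use a Gaussian center of gravity in place of the minimizer of the estimating function. Centers of gravity with respect to a log-concave prior were used for online classification in \cite{GNT}.

\begin{algorithm}[ht]
\caption{AGMsDR with a center of gravity step}\label{A:cog}
\begin{algorithmic}[1]
\STATE Fix a subspace $V$ of dimension $d-1$. Set $W=V^\perp$, $p=\dim W=m+1$, $\sigma^2=R^2/p$, $Q_0=W$, $w^0=0$. Let $\gamma$ be the measure $\mathcal N(0,\sigma^2I)$ on $W$.
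\FOR{$k\ge1$}
\STATE Let $v^k$ be the center of gravity of $Q_{k-1}$ with respect to $\gamma$.
\STATE Call the oracle on $\{v^k+\beta(w^{k-1}-v^k):\beta\in\R\}+V$ and obtain $x^k$.
\STATE Set $y^k=P_Wx^k$, $g^k=\nabla f(x^k)$, $w^k=y^k-\frac1Lg^k$.
\STATE Set $Q_k=\{y\in Q_{k-1}:\la g^k,y-v^k\ra\le0\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:cog}
Let $f$ be convex and $\|x_*\|\le R$. If the error of Algorithm~\ref{A:cog} after $N$ calls exceeds $\eps$, then
\[
N\le\tfrac54\,p\,\bigl(1+\ln(1+16K^2/p^2)\bigr).
\]
\end{theorem}
\begin{proof}
Put $\eps_k=\vp(y^k)-f_*>\eps$, $\hat g^k=g^k/\eps_k$ and $y_*=P_Wx_*$. Note that $g^k\ne0$. For a log-concave probability density, every half-space whose boundary passes through the center of gravity has mass at least $1/e$ \cite{LV}. Therefore
\begin{equation}\label{eq:mass}
\gamma(Q_N)\le(1-1/e)^N.
\end{equation}

We now bound this mass from below. Since $\vp(y^{k+1})\le\vp(w^k)$, we have $\|g^k\|^2\le2L(\eps_k-\eps_{k+1})$ for $k<N$. Also $\|g^N\|^2\le2L\eps_N$. Thus
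\begin{equation}\label{eq:trace}
\sum_{k=1}^N\|\hat g^k\|^2\le2L\sum_{k<N}\Bigl(\frac1{\eps_{k+1}}-\frac1{\eps_k}\Bigr)+\frac{2L}{\eps_N}\le\frac{4L}\eps.
\end{equation}
The relaxation gives $\la g^k,y^k-v^k\ra=0$, so convexity gives $\la g^k,y_*-v^k\ra\le-\eps_k$. Hence $Q_N$ contains $y_*+B$, where
\[
B=\{y\in W:|\la\hat g^k,y\ra|\le1\text{ for all }k\le N\}.
\]
Since $B=-B$, we have $\gamma(y_*+B)\ge e^{-\|y_*\|^2/(2\sigma^2)}\gamma(B)\ge e^{-p/2}\gamma(B)$.

Let $H=I+4\sigma^2\sum_k\hat g^k(\hat g^k)^T$, and let $\gamma'$ be the measure $\mathcal N(0,\sigma^2H^{-1})$ on $W$. Comparison of densities gives $\gamma(B)\ge(\det H)^{-1/2}\gamma'(B)$. Under $\gamma'$ each $\la\hat g^k,y\ra$ has variance at most $1/4$, so each of the $N$ slabs defining $B$ has mass at least $0.95$. By \v Sid\'ak's inequality \cite{Sidak}, the centered Gaussian mass of an intersection of symmetric slabs is at least the product of their masses. Thus $\gamma'(B)\ge0.95^N$. By \eqref{eq:trace}, $\det H\le(\operatorname{tr}H/p)^p\le(1+16K^2/p^2)^p$. Comparing with \eqref{eq:mass}, we obtain
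\[
N\ln\frac{0.95}{1-1/e}\le\frac p2\bigl(1+\ln(1+16K^2/p^2)\bigr).
\]
The logarithm on the left exceeds $0.4$.
\end{proof}

\section{Lower bounds for deterministic methods}\label{S:det}
The objectives in this section are Moreau envelopes
\[
f(x)=\min_w\bigl\{F(w)+\tfrac12\|x-w\|^2\bigr\}
\]
of convex functions $F:\R^n\to\R$ with bounded sublevel sets. Such an $f$ is convex and $1$-smooth, has bounded sublevel sets, and has the same minimizers and optimal value as $F$. Put $D_S(w)=\frac12\dist(w,S)^2$. Then $\min_Sf=\min(F+D_S)$. If $w$ minimizes $F+D_S$ and $x$ is its projection onto $S$, then
\begin{equation}\label{eq:answer}
x,\qquad f(x)=F(w)+D_S(w),\qquad\nabla f(x)=x-w
\end{equation}
is a correct answer to the call $S$.

We build $F$ during the run as a maximum of more and more pieces. The answer \eqref{eq:answer} stays correct provided that no later piece exceeds the current value of $F$ at $w$, because then $w$ remains a minimizer. The next lemma shows that one piece with slope in $S^\perp$ keeps this value high, however large $S$ is.

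\begin{lemma}\label{L:cut}
Let $\beta\in\R$, and let $\bar w$ minimize $\max\{F,\beta\}+D_S$. Let $\ell$ be an affine function with $\nabla\ell\in S^\perp$ and $\ell(\bar w)\ge\beta+\|\nabla\ell\|^2$. Then every minimizer $w$ of $\max\{F,\ell\}+D_S$ satisfies $\max\{F(w),\ell(w)\}\ge\beta$.
\end{lemma}
\begin{proof}
Suppose not. Put $P=P_{S^\perp}$ and $\zeta=\|P(w-\bar w)\|$. Both minimized functions remain convex after $\frac12\|P\,\cdot\,\|^2$ is subtracted. Hence
\begin{align*}
\beta+D_S(w)&\ge\max\{F(\bar w),\beta\}+D_S(\bar w)+\zeta^2/2,\\
\max\{F(\bar w),\ell(\bar w)\}+D_S(\bar w)&\ge\ell(w)+D_S(w)+\zeta^2/2.
\end{align*}
Since $\ell(\bar w)\ge\beta$, the second maximum exceeds the first by at most $\ell(\bar w)-\beta$. Adding the inequalities gives $\zeta^2\le\ell(\bar w)-\ell(w)\le\|\nabla\ell\|\zeta$. Thus $\ell(w)\ge\ell(\bar w)-\|\nabla\ell\|^2\ge\beta$, a contradiction.
\end{proof}

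Both exact bounds use the following numbers. Set $b_{N+1}=1$ and
\begin{equation}\label{eq:ab}
\begin{gathered}
b_k=\frac{2t_k}{2t_k-1}\,b_{k+1}\quad(1\le k\le N),\\
a_k=\sqrt{b_k-b_{k+1}}\quad(k<N),\qquad a_N=\sqrt{2(b_N-1)},\qquad z_k^*=b_k/a_k.
\end{gathered}
\end{equation}
Then $b_1>\dots>b_N>1$. Also $(z_k^*)^2=2t_kb_k$ for $k<N$, and $(z_N^*)^2=t_Nb_N$. For $k<N$, the identity $t_{k-1}^2=t_k^2-t_k$ gives $4t_{k-1}^2b_k+2t_kb_k=4t_k^2b_{k+1}$. By induction, $\sum_{k<N}(z_k^*)^2=4t_{N-1}^2b_N$. Using $2t_{N-1}^2=t_N^2-t_N$, we get
\begin{equation}\label{eq:znorm}
\|z^*\|^2=(4t_{N-1}^2+t_N)b_N=2t_N^2.
\end{equation}

\begin{theorem}\label{T:det}
If $m\ge2N-1$, then $\Ed(N)=LR^2/(2t_N^2)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{T:upper} and \eqref{eq:znorm}, it suffices to force error $1$ for $L=1$ and $R=\|z^*\|$. Start with $F_0(w)=(\|w\|-R)_+$. At the $k$-th call $S_k$, choose a unit vector $u_k\in S_k^\perp$ orthogonal to $u_1,\dots,u_{k-1}$ and $w_1,\dots,w_{k-1}$. This is possible because $\dim S_k^\perp\ge2N-1$. Set
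\[
\ell_k(w)=b_k-a_k\la u_k,w\ra,\qquad F_k=\max\{F_{k-1},\ell_k\}.
\]
Let $w_k$ minimize $F_k+D_{S_k}$, and answer by \eqref{eq:answer}. It remains to specify the sign of $u_k$.

For $k<N$, let $\bar w$ minimize $\max\{F_{k-1},b_{k+1}\}+D_{S_k}$, and choose the sign so that $\la u_k,\bar w\ra\le0$. Lemma~\ref{L:cut} gives $F_k(w_k)\ge b_{k+1}>1$. For $j>k$ we have $\ell_j(w_k)=b_j\le b_{k+1}$, so this answer stays correct.

For $k=N$, the function $\la u_N,\cdot\ra$ is constant on $S_N$. Choose the sign that makes this constant non-positive. Then, with $r=\dist(w_N,S_N)$, the returned value is at least $b_N-a_Nr+r^2/2\ge b_N-a_N^2/2=1$.

Finally, $F_N\ge0$, and $F_N$ vanishes at $x_*=\sum_kz_k^*u_k$, which has norm $R$.
\end{proof}

\subsection{High accuracy}
For longer runs we repeat the construction at decreasing scales. A new direction can no longer be orthogonal to all earlier points and directions. We control the earlier points by the next lemma. We control the earlier directions by freezing large inner products, as in the discrepancy method of \cite{LM}.

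\begin{lemma}\label{L:slabs}
Let $T\ge1$ be an integer, and let finitely many vectors $v_i$ satisfy $\sum_i\|v_i\|^2\le T^2$. Every linear subspace of dimension at least $2T-1$ contains a unit vector $u$ with $|\la u,v_i\ra|\le1$ for all $i$.
\end{lemma}
\begin{proof}
The quadratic form $Q(u)=\sum_i\la u,v_i\ra^2$ has trace at most $T^2$, so its $T$-th largest eigenvalue is at most $T$. The given subspace therefore contains a $T$-dimensional subspace $H$ on which $Q(u)\le T\|u\|^2$. The polyhedron $\{u\in H:|\la u,v_i\ra|\le1\text{ for all }i\}$ is unbounded or has a vertex. At a vertex at least $T$ constraints are tight, so $Q(u)\ge T$. In both cases the polyhedron contains a vector of norm at least $1$, which we normalize.
\end{proof}

\begin{theorem}\label{T:linear}
For all $n$, $d$ and $N$,
\[
\Ed(N)\ge\frac{LR^2}{16m^2}\,e^{-30N/m}.
\]
\end{theorem}
\begin{proof}
Put $T=\lceil m/5\rceil$ and $J=\lceil N/T\rceil$. Adding calls if necessary, split the run into stages $r=0,\dots,J-1$ of $T$ calls each. Stage $r$ has a scale $\alpha_r=20^{-r}$ and a center $c_r$, with $c_0=0$. It will produce $T$ orthonormal directions with sum $y_r$, and we set $c_{r+1}=c_r+3T\alpha_ry_r$. In particular,
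\begin{equation}\label{eq:centers}
\|c_r-c_s\|\le4T^{3/2}\alpha_s\qquad(r\ge s).
\end{equation}

Start with $F=0$. At the beginning of stage $r$, add the piece
\[
C_r(w)=\alpha_rT^{-1/2}\|w-c_r\|-4T\alpha_r^2.
\]
At the $k$-th call $S$ of this stage, put $\beta=(2T-k)\alpha_r^2$ and add the piece
\[
\ell(w)=\beta+\alpha_r^2-\alpha_r\la u,w-c_r\ra.
\]
The unit vector $u\in S^\perp$ is specified below. Its sign is chosen so that $\la u,\bar w-c_r\ra\le0$, where $\bar w$ is as in Lemma~\ref{L:cut}. Answer by \eqref{eq:answer}, using a minimizer $w$ of $F+D_S$ for the updated $F$, and record the value $\lambda_w=F(w)$. By Lemma~\ref{L:cut}, $\lambda_w\ge\beta$.

A point $w$ recorded in stage $s$ satisfies $\lambda_w\ge T\alpha_s^2$ and $\lambda_w\ge C_s(w)$. Hence $\|w-c_s\|\le5\sqrt T\lambda_w/\alpha_s$. By \eqref{eq:centers},
\begin{equation}\label{eq:far}
\alpha_r\|w-c_r\|\le9\sqrt T\,20^{s-r}\lambda_w\qquad(r>s).
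\end{equation}

We now specify $u$. Let $y$ be the sum of the directions already chosen in stage $r$. Call a direction $u'$ of a stage $s<r$ \emph{heavy} if $|\la u',y\ra|\ge2^{r-s}$. Since $\|y\|^2\le T-1$, Bessel's inequality bounds the number of heavy directions by $(T-1)\sum_{j\ge1}4^{-j}\le T-1$. We require that
\begin{enumerate}
\item[(i)] $u$ is orthogonal to the earlier directions of stage $r$, to $w-c_r$ for the earlier points $w$ of stage $r$, and to all heavy directions;
\item[(ii)] $|\la u,v_w\ra|\le1$ for all points $w$ of earlier stages, where $v_w=2\alpha_r(w-c_r)/\lambda_w$.
\end{enumerate}
Condition (i) leaves a subspace of $S^\perp$ of dimension at least $m-3(T-1)\ge2T-1$. By \eqref{eq:far}, $\sum_w\|v_w\|^2\le324T^2\sum_{j\ge1}400^{-j}\le T^2$. So $u$ exists by Lemma~\ref{L:slabs}.

Let us check that the answers stay correct. Let $w$ be the $k$-th point of stage $s$. By (i), the later pieces of this stage are at most $(2T-k)\alpha_s^2\le\lambda_w$ at $w$. For $r>s$, inequality \eqref{eq:far} gives $C_r(w)\le\lambda_w$. By (ii), the affine pieces of stage $r$ are at most $2T\alpha_r^2+\lambda_w/2\le\lambda_w$ at $w$.

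It remains to locate a minimizer. Put $x_*=c_J$. By \eqref{eq:centers}, $C_s(x_*)\le0$ for all $s$. Let $u'$ be a direction of stage $s$. During a stage $r>s$, the number $\la u',y\ra$ changes by at most $1$ per call, and it stops changing once $u'$ is heavy. Thus $|\la u',y_r\ra|\le2^{r-s}+1\le3^{r-s}$. Since $\la u',y_s\ra=1$,
\[
\la u',x_*-c_s\ra\ge3T\alpha_s\Bigl(1-\sum_{j\ge1}(3/20)^j\Bigr)\ge2T\alpha_s.
\]
So every affine piece is non-positive at $x_*$, and $F(x_*)=0=\min F$.

All returned values are at least $T\cdot400^{-(J-1)}$, while $L=1$ and $\|x_*\|^2\le16T^3$. The claim follows from $T\le m$, $J-1\le5N/m$ and $\ln400<6$.
\end{proof}

\begin{theorem}\label{T:complexity}
Let $1\le d<n$ and $K=\sqrt{LR^2/\eps}\ge1$. The least $N$ with $\Ed(N)\le\eps$ is $\Theta\bigl(m\ln(1+K/m)\bigr)$, with absolute constants.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{T:upper} if $K\le m$, and from Theorem~\ref{T:cog} if $K>m$. Conversely, let $\Ed(N)\le\eps$. Theorem~\ref{T:det} gives $\min\{K,m\}\le2N$, and Theorem~\ref{T:linear} gives $m\ln\frac K{4m}\le15N$. If $K\le m$, then $m\ln(1+K/m)\le K\le2N$. Otherwise $m\ln(1+K/m)\le m\ln8+m\ln\frac K{4m}\le20N$.
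\end{proof}

\section{Lower bounds for randomized methods}\label{S:rand}
Against a randomized method the directions must be chosen in advance, so they cannot be placed in $S^\perp$. We use random directions of length about $\theta^{-1/2}$, whose projections onto $S^\perp$ then have length at least $1$. The objective will be a narrow valley around their span. Moving along a new direction while staying in $S$ forces the oracle up the side of this valley.

Let $Z=\prod_{j=1}^T[0,z_j^*]$ be a box with $0<\|z^*\|_1\le2T^{3/2}$. A continuous function $h:Z\to\R$ is a \emph{chain} if for all $z\in Z$ and $k<T$ there is $\zeta\in[0,z_k]$ such that
\begin{equation}\label{eq:chain}
h(z_1,\dots,z_{k-1},\zeta,0,\dots,0)+\frac{\zeta^2}2\le h(z)+\frac12\sum_{j\ge k}z_j^2.
\end{equation}
Fix $\delta\in(0,1/2]$ and put $\eta=\delta/\|z^*\|_1$. For an $n\times T$ matrix $U$ with columns $u_j$, define
\begin{equation}\label{eq:G}
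\begin{gathered}
q=\sqrt{1+\|x-Uz\|^2},\qquad\rho=q+\eta\sum_{j=1}^Tz_j,\\
G(x,z)=h(z)+\tfrac12(\rho^2-1),\qquad f_U(x)=\min_{z\in Z}G(x,z).
\end{gathered}
\end{equation}
The term with $\eta$ stands inside the square so that its effect grows with $\|x-Uz\|$. This protects the undiscovered directions even from subspaces arbitrarily far from the origin.

The function $f_U$ has bounded sublevel sets. Since $\nabla_x^2q\preceq I$ and $0\le\eta\sum_jz_j\le\delta$, we have $\nabla_x^2G\preceq(1+\delta)I$. Therefore $f_U$ satisfies \eqref{eq:upper} with
\begin{equation}\label{eq:grad}
L=1+\delta,\qquad g=\nabla_xG(x,z)=\frac\rho q\,(x-Uz),
\end{equation}
where $z$ is any minimizer in \eqref{eq:G}.

On a call $S$, the oracle takes the lexicographically smallest minimizer $(x,z)$ of $G$ on $S\times Z$, and returns $x$, $G(x,z)$ and $\nabla_xG(x,z)$. This is a correct answer whenever $f_U$ is differentiable. Note that $\min_{x\in S}G(x,z)=h(z)+\omega_S(z)$, where
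\[
\omega_S(z)=\frac12\Bigl(\sqrt{1+\dist(Uz,S)^2}+\eta\sum_jz_j\Bigr)^2-\frac12\ge0.
\]

Let $P=P_{S^\perp}$, $\bar x\in S$ and $H_j=\operatorname{span}\{P\bar x,Pu_1,\dots,Pu_{j-1}\}$. Write $Pu_j=p_j+r_j$ with $p_j\in H_j$ and $r_j\perp H_j$. We say that $S$ \emph{blocks} $j$ if $\|p_j\|<\eta$ and $\|r_j\|\ge1$.

\begin{lemma}\label{L:block}
Let $h$ be a chain, let $k\le T$, and let $S$ block every $j\ge k$. Then $\omega_S(z)\ge z_T^2/2$ on $Z$, and every minimizer $(x,z)$ of $G$ on $S\times Z$ has $z_j=0$ for all $j>k$.
\end{lemma}
\begin{proof}
Fix $j\ge k$ and consider $z=(z_1,\dots,z_{j-1},\zeta,0,\dots,0)$ as a function of $\zeta\ge0$. Put $v=P(Uz-\bar x)$ and $q=\sqrt{1+\|v\|^2}$, so that $\|v\|=\dist(Uz,S)$. We have $v-\zeta r_j\in H_j$. Therefore
\[
\frac{dq}{d\zeta}=\frac{\la v,p_j\ra+\zeta\|r_j\|^2}q>-\eta+\frac\zeta q,\qquad
\frac{d\omega_S}{d\zeta}=\Bigl(q+\eta\sum_iz_i\Bigr)\Bigl(\frac{dq}{d\zeta}+\eta\Bigr)>\zeta.
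\]
The case $j=T$ gives the first claim.

Now let $z\in Z$ have a positive coordinate of index larger than $k$. Let $z'$ be the point on the left of \eqref{eq:chain}. Pass from $z$ to $z'$ by lowering the coordinates one at a time, starting from the last. The bound on the derivative gives
\[
\omega_S(z)-\omega_S(z')>\frac12\sum_{j\ge k}z_j^2-\frac{\zeta^2}2\ge h(z')-h(z).
\]
So $z$ does not minimize $h+\omega_S$.
\end{proof}

\begin{lemma}\label{L:prob}
Let $h$ be a chain and $m\ge50T^4/\delta^3$. For every randomized method making $N\le T$ calls there is a matrix $U$ such that
\begin{enumerate}
\item[(a)] $\|u_j\|\le(1+\delta)\theta^{-1/2}$ for all $j$, and $\|Uz^*\|\le(1+\delta)\theta^{-1/2}\|z^*\|$;
\item[(b)] with probability at least $1-\delta$, for every $k\le N$ the $k$-th call of the method on $f_U$ blocks every $j\ge k$;
\item[(c)] $\|Uz\|\ge(1-\eta\sqrt T)\|z\|$ for all $z\in\R^T$.
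\end{enumerate}
\end{lemma}
\begin{proof}
Draw the columns $u_j\sim\mathcal N(0,\frac{1+\delta}mI_n)$ independently of each other and of the seed. Consider an auxiliary run in which the $k$-th call $S_k$ is answered by the same rule, with $Z$ replaced by
\[
Z_k=\{z\in Z:z_j=0\text{ for }j>k\}.
\]
On histories for which the method is undefined, let it query $\{0\}$. In this run $S_k$ depends only on the seed and on $u_1,\dots,u_{k-1}$.

Let $j\ge k$, and condition on the seed and on $u_1,\dots,u_{j-1}$. For $S=S_k$, the quantities $\|p_j\|^2$ and $\|r_j\|^2$ are $\frac{1+\delta}m$ times $\chi^2$ variables with at most $T$ and at least $m-T$ degrees of freedom, respectively. By \cite{LaM}, each of the events
\[
\chi^2_\nu>\nu+2\sqrt{\nu s}+2s,\qquad\chi^2_\nu<\nu-2\sqrt{\nu s}
\]
has probability at most $e^{-s}$. Take $s=2T/\delta$, so that $s/m\le\delta^2/25$. Outside events of probability at most $e^{-s}$ each,
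\begin{align*}
\|p_j\|^2&\le\frac{(1+\delta)(2T+3s)}m\le\frac{0.21\,\delta^2}{T^3}<\eta^2,\\
\|r_j\|^2&\ge(1+\delta)\frac{m-T-2\sqrt{ms}}m\ge(1+\delta)\Bigl(1-\frac\delta2\Bigr)\ge1.
\end{align*}
Similarly, $\chi^2_n\le(1+\delta)n$ outside an event of probability at most $e^{-s}$, and this gives each of the $T+1$ bounds in (a). There are at most $(T+1)^2$ exceptional events. Their total probability is at most $4T^2(\delta/(eT))^2\le\delta$.

Suppose that none of them occurs. By Lemma~\ref{L:block}, the minimizers of $G$ on $S_k\times Z$ and on $S_k\times Z_k$ are the same. By induction on $k$, the auxiliary run coincides with the true run. Fubini's theorem now gives a fixed $U$ with (a) and (b).

For this $U$, some subspace blocks every $j\ge1$. The corresponding vectors $r_j$ are pairwise orthogonal, since $r_i\in H_j$ for $i<j$. Hence
\[
\|Uz\|\ge\|PUz\|\ge\Bigl\|\sum_jz_jr_j\Bigr\|-\eta\|z\|_1\ge(1-\eta\sqrt T)\|z\|.\qedhere
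\]
\end{proof}

\begin{theorem}\label{T:rand}
Let $0<\delta\le1/6$ and $m\ge50N^4/\delta^3$. Then
\[
(1-6\delta)\,\theta\,\frac{LR^2}{2t_N^2}\le\Er(N)\le\theta\,\frac{LR^2}{2t_N^2}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{T:upper}. For the lower bound take $T=N$, the numbers \eqref{eq:ab}, and
\[
h(z)=\max_{1\le k\le N}(b_k-a_kz_k).
\]
By \eqref{eq:znorm}, $\|z^*\|_1\le\sqrt N\|z^*\|\le2N^{3/2}$. We have $h\ge0$ on $Z$ and $h(z^*)=0$.

To verify \eqref{eq:chain}, take $\zeta=\min\{z_k,a_k\}$. Then $b_k-a_k\zeta\ge b_{k+1}$, so at the truncated point the $k$-th term dominates all later ones. The earlier terms do not change. Hence $h$ grows by at most $a_k(z_k-\zeta)\le(z_k^2-\zeta^2)/2$, as required.

Take $U$ from Lemma~\ref{L:prob}. The function $G$ is jointly convex, because $\rho$ is convex and positive. So $f_U$ is convex and, by \eqref{eq:grad}, $(1+\delta)$-smooth.

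Next we show that $Uz^*$ is a minimizer. Since $b_k\ge1$, every $z\in Z$ satisfies $z_k\ge(b_k-h(z))/a_k\ge(1-h(z))z_k^*$. Thus $\rho\ge1+\delta-\delta h(z)$. The tangent inequality for $\rho^2/2$ at $1+\delta$ gives
\[
G(x,z)\ge h(z)+\delta+\frac{\delta^2}2-(1+\delta)\delta\,h(z)\ge\delta+\frac{\delta^2}2=G(Uz^*,z^*).
\]
In particular $f_*\le2\delta$. By Lemma~\ref{L:prob}(a), $f_U$ belongs to our class with $L=1+\delta$ and $R^2=2t_N^2(1+\delta)^2/\theta$. For these values, $\theta LR^2/(2t_N^2)=(1+\delta)^3$.

On the event in Lemma~\ref{L:prob}(b), Lemma~\ref{L:block} shows that every returned value is at least
\[
b_N-a_Nz_N+z_N^2/2\ge b_N-a_N^2/2=1.
\]
The expected error is therefore at least $(1-\delta)(1-2\delta)\ge(1-6\delta)(1+\delta)^3$.
\end{proof}

\begin{remark}
For $d=0$, Theorem~\ref{T:rand} says that the constant of \cite{Drori} remains asymptotically exact for randomized first-order methods with unbounded queries.
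\end{remark}

\section{Application to non-convex problems}\label{S:nonconvex}
We now drop convexity and assume that $f(0)-f_*\le\Delta$. The oracle returns a global minimizer on $S$. Let $\mathcal G(N)$ be the minimax value of $\E\min_k\|\nabla f(x^k)\|^2$ over randomized methods making $N$ calls. It is proportional to $L\Delta$. Gradient descent guarantees $2L\Delta/N$, which is also the rate of AGMsDR \cite{NGGD}.

The argument of Theorem~\ref{T:upper} gives nothing here, because eliminating variables need not reduce the gap. Instead we use a new subspace at every call. One such call achieves at least half of the guaranteed decrease of $d/(2m)$ gradient steps.

\begin{algorithm}[ht]
\caption{Random relaxation followed by gradient descent}\label{A:nc}
\begin{algorithmic}[1]
\REQUIRE Integers $M\ge1$ and $1\le J\le d/(2m)$
\STATE Set $x^0=0$. Draw $i$ uniformly from $\{0,\dots,M-1\}$.
\FOR{$k=1,\dots,i$}
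\STATE Draw a new subspace $V$ as in Algorithm~\ref{A:ogm}. Call the oracle on $x^{k-1}+V$ and obtain $x^k$.
\ENDFOR
\STATE Query the points $y^0,\dots,y^{J-1}$, where $y^0=x^i$ and $y^{j+1}=y^j-\frac1L\nabla f(y^j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:ncupper}
For all $n$, $d$ and $N$,
\[
\mathcal G(N)\le\frac{48\,\theta L\Delta}N+\frac{16L\Delta}{N^2}.
\]
\end{theorem}
\begin{proof}
If $d<2m$, then $\theta>1/3$ and gradient descent suffices. Let $d\ge2m$. For any $x$ and $y$, the point $x+\frac ndP_V(y-x)$ lies in $x+V$. Its mean is $y$, and its mean squared distance from $y$ is $\frac md\|y-x\|^2$. By smoothness,
\begin{equation}\label{eq:prox}
\E\min_{x+V}f\le f(y)+\frac{Lm}{2d}\|y-x\|^2.
\end{equation}
Let $y^0=x,y^1,\dots,y^J$ be the gradient descent sequence from $x$, and put $\Gamma(x)=\sum_{j<J}\|\nabla f(y^j)\|^2$. Then $f(y^J)\le f(x)-\Gamma(x)/(2L)$ and $\|y^J-x\|^2\le J\Gamma(x)/L^2$. Taking $y=y^J$ in \eqref{eq:prox} gives
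\[
\E\min_{x+V}f\le f(x)-\frac{\Gamma(x)}{4L}.
\]
Summing over $M$ successive relaxations, we get $\E\,\Gamma(x^i)\le4L\Delta/M$. So Algorithm~\ref{A:nc} guarantees $4L\Delta/(MJ)$ with at most $M-1+J$ calls. Take $M=\lceil N/2\rceil$ and $J=\min\{M,\lfloor d/(2m)\rfloor\}$. Then $M-1+J\le N$. Since $d\ge2n/3$, we also have $1/J\le2/N+6\theta$.
\end{proof}

\begin{theorem}\label{T:nclower}
If $m\ge5\cdot10^7(N+1)^4$, then $\mathcal G(N)\ge\theta L\Delta/(5000N)$.
\end{theorem}
\begin{proof}
Use \eqref{eq:G} with $T=N+1$, $Z=[0,1]^T$, $\delta=1/100$ and $\eta=\delta/T$. Take the following variant of the chain of \cite{CDHS}:
\[
h(z)=-\frac1{64}\sum_{j=1}^T\psi(z_{j-1})z_j,\qquad\psi(s)=(2s-1)_+^2,\qquad z_0=1.
\]
We first verify \eqref{eq:chain}, using $\psi(s)\le s^2$ on $[0,1]$. If $z_k\le1/2$, take $\zeta=z_k$. Then $\psi(z_k)=0$, and $h$ grows by at most $\frac1{64}\sum_{j>k}z_j^2$. If $z_k>1/2$, take $\zeta=0$. Then $h$ grows by at most $\frac1{64}\bigl(z_k+\sum_{j\ge k}z_j^2\bigr)\le\frac3{64}\sum_{j\ge k}z_j^2$. So $h$ is a chain, and we take $U$ from Lemma~\ref{L:prob}.

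Next we check smoothness. On $[0,1]$ the function $\psi'$ is bounded by $4$ and is $8$-Lipschitz. Hence $\nabla h$ is $\frac14$-Lipschitz on $Z$. Differentiate along a direction $(\dot x,\dot z)$, and put $v=\dot x-U\dot z$ and $\tau=\eta\sum_j\dot z_j$. We have $(q^2/2)''=\|v\|^2$, $q''\ge0$ and $|q'|\le\|v\|$. Therefore
\[
(\rho^2/2)''=\rho q''+(q'+\tau)^2\ge\|v\|^2+2q'\tau+\tau^2\ge\tfrac12\|v\|^2-\tau^2.
\]
Also $\frac12\|v\|^2+\|\dot x\|^2\ge\frac13\|U\dot z\|^2$. Using Lemma~\ref{L:prob}(c) and $\eta\sqrt T\le\delta$, we obtain
\[
(\rho^2/2)''+\|\dot x\|^2\ge\Bigl(\frac{(1-\delta)^2}3-\delta^2\Bigr)\|\dot z\|^2\ge\frac14\|\dot z\|^2.
\]
Thus $G+\frac12\|x\|^2$ is jointly convex, and $f_U+\frac12\|\cdot\|^2$ is convex. By \eqref{eq:upper}, $f_U$ is $2$-smooth, with gradient given by \eqref{eq:grad}. Moreover $f_U(0)\le0$ and $f_U\ge-T/64$. So we may take $L=2$ and $\Delta=T/64$.

Finally, consider any call on the event in Lemma~\ref{L:prob}(b). Let $(x,z)$ be its minimizing pair and $g=\nabla f_U(x)$. By Lemma~\ref{L:block}, $z_T=0$. Let $j$ be the first index with $z_j<1$. Then $z_{j-1}=1$, so $\partial_jh(z)\le-1/64$. Since $z_j$ can be increased within $Z$, optimality gives
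\[
0\le\frac{\partial G}{\partial z_j}(x,z)\le-\frac1{64}+\eta\rho-\la u_j,g\ra.
\]
By \eqref{eq:grad}, $\rho\le1+\delta+\|x-Uz\|\le1+\delta+\|g\|$. Since $\eta(1+\delta)\le1/128$, it follows that $(\|u_j\|+\eta)\|g\|\ge1/128$. By Lemma~\ref{L:prob}(a), $\|u_j\|+\eta\le2\theta^{-1/2}$. Hence
\[
\|g\|^2\ge\frac\theta{256^2}=\frac{\theta L\Delta}{2048\,T}.
\]
This holds for all calls with probability at least $0.99$, and $T\le2N$.
\end{proof}

\begin{remark}
Theorems~\ref{T:ncupper} and~\ref{T:nclower} give $\mathcal G(N)=\Theta(\theta L\Delta/N)$ for $n/m\le N\le c\,m^{1/4}$, with an absolute constant $c>0$. We do not know whether the term $L\Delta/N^2$ is necessary for smaller $N$. We also leave open the deterministic non-convex case, and the randomized complexity for $N$ of larger order than $m^{1/4}$.
\end{remark}

\end{document}
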